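# Global bounded solutions and optimal vaccination for the Caputo-fractional SIR model with $p$-Laplacian diffusion in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zinihi, Sidi Ammi and Torres studied weak solutions and optimal vaccination for an SIR model with a Caputo derivative of order $\alpha\in(0,1)$ and $p$-Laplacian diffusion, in the plane and for $p\ge2$. We treat every dimension $d$ and every $p\in(1,\infty)$, on bounded Lipschitz domains and with unequal measurable diffusion coefficients. Nonnegative bounded data give a unique nonnegative weak solution, bounded on finite time intervals. The bound is uniform in time if the birth rate does not exceed the death rate and $p>2d/(d+1)$. These bounds come from a theorem for quasi-positive systems of polynomial growth with any number of compartments, mass control, and intermediate sums of order $r=1$ or $1\le r<p-1+p/d$. For nonnegative $L^2$ data the SIR model has a weak solution, which is unique if $p>d$, or if $p=2$ and $d\le3$. An optimal control exists in each uniqueness case. For $p\ge2$ and bounded data, we differentiate the control-to-state map in every admissible direction, without any nondegeneracy assumption, and derive necessary optimality conditions.

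## 1. Introduction

Fractional derivatives describe processes whose evolution depends on their past. The Caputo derivative is the usual choice in biology because it works with ordinary initial values. In epidemiology it is often combined with the Kermack–McKendrick division of a population into susceptible, infected and removed individuals, and with a diffusion term for their movement.

Zinihi, Sidi Ammi and Torres [19] proposed such a model with the $p$-Laplacian as diffusion operator and vaccination as control. For a smooth planar domain and $p\ge2$, they state the existence, uniqueness and positivity of a weak solution in $L^\infty(L^2)\cap L^p(W^{1,p})$. They also state the existence of an optimal control and an optimality system. Their later arguments use boundedness and second derivatives of the state, which this solution class does not provide. We therefore prove everything independently of [19].

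Boundedness is a real difficulty. When the diffusion coefficients differ, or when $p\neq2$, the total population satisfies no closed equation. Births feed the removed class back into the susceptible class, so the compartments cannot be bounded one after another. For general systems, control of the mass does not prevent blow-up [14].

The closest result on systems is due to Fitzgibbon, Morgan, Tang and Yin [6]. For linear diffusion with measurable coefficients and the ordinary time derivative, they obtain global bounded solutions under an intermediate sum condition of order $r<1+2/d$. They use polynomial energies, which go back to [9, 12, 13]. Yang, Morgan and Tang [17] extended the method to density-dependent diffusion. In these works the flux is linear in the gradient, so the dissipation is a quadratic form. The Caputo systems in [5, 7] also have linear diffusion. For the time-fractional $p$-Laplacian, Liu, Röckner and da Silva [11] prove well-posedness under monotonicity, and Vergara and Zacher [16] prove a priori bounds for scalar equations. Neither result covers the coupling $\mu SI$.

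On the control side, semilinear subdiffusion is treated in [1]. Casas, Fernández and Yong [3, 4] differentiate the solution maps of quasilinear equations of integer order under additional assumptions, and use regularization in other cases. For $p>2$ the obstacle is that the linearized operator degenerates wherever the gradient of the state vanishes.

Two questions result:

1. Does the model have unique global bounded solutions for all $d$ and $p$?
2. Can an optimality system be justified without assumptions on the gradient of the state?

Theorem 4.4 answers the first question affirmatively for nonnegative bounded data. It also gives existence and uniqueness for nonnegative $L^2$ data in the whole range $d=2$, $p\ge2$ of [19]. It rests on Theorem 4.2, which covers $m$-component systems satisfying hypotheses (H1)–(H3) below with $r=1$ or $1\le r<p-1+p/d$. For $p=2$ this is the exponent of [6]. To our knowledge, no such theorem was available for $p\ne2$. The new ingredient is a convex polynomial energy with doubly exponentially growing coefficients, which is dissipated by the $p$-Laplacian system.

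Theorems 6.2 and 6.4 answer the second question for $p\ge2$ and bounded data. Here the memory helps: for $\alpha<1$ the time derivative defines a bounded coercive form, so the degenerate linearized problem is uniquely solvable.

Section 2 collects the tools and Section 3 presents the model. Section 4 treats well-posedness, Section 5 the existence of an optimal control, and Section 6 the optimality conditions. Section 7 concludes.

## 2. Notations and preliminaries

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected Lipschitz domain, $T>0$, $Q=\Omega\times(0,T)$, $0<\alpha<1$ and $1<p<\infty$. We write $p'=p/(p-1)$, $\psi(a)=|a|^{p-2}a$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The positive constants $c,C$ may change from line to line.

**Definition 2.1** (See [15]). Let $g_\sigma(t)=t^{\sigma-1}/\Gamma(\sigma)$, and let $*$ denote convolution over $(0,t)$. The Caputo derivative of $v\in C^1[0,T]$ is ${}^{\mathcal C}\mathcal D^\alpha_t v=g_{1-\alpha}*v'$.

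We put $g=g_\alpha$. The Mittag-Leffler kernel $k(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ has the standard properties
$$k\ge0,\qquad k=g-g*k,\qquad \int_0^\infty k\,dt=1 .$$
If $b\ge0$, Fatou's lemma shows that a bound $g*b\le M$ valid almost everywhere holds on all of $[0,T]$. In particular it implies $\int_0^Tb\le M/g(T)$.

**Lemma 2.2** (See [8, Lemma 7.1.1]). *Let $\phi,b\in L^1(0,T)$ be nonnegative and let $a,K\ge0$. If $\phi\le a+g*b+K\,g*\phi$ a.e., then $\phi\le C(a+g*b)$ a.e., with $C=C(K,\alpha,T)$.*

We use the space-time variational setting of Li and Xu [10]. Functions on $Q$ are extended by zero in time, and $\hat v$ is the unitary Fourier transform in $t$.

**Definition 2.3.** Let $\mathcal H$ be the space of $v\in L^2(Q)$ with $\|v\|_{\mathcal H}^2=\int_{\mathbb R}|\tau|^\alpha\|\hat v(\tau)\|_2^2\,d\tau<\infty$. Put
$$\mathfrak a(v,w)=\int_{\mathbb R}(i\tau)^\alpha(\hat v,\hat w)_{L^2(\Omega)}\,d\tau,\qquad X=\{v\in\mathcal H:\nabla v\in L^p(Q)^d\}.$$
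For vector functions we sum over the components.

The space $\mathcal H$ is a Hilbert space embedded in $L^2(Q)$, in which $C_c^\infty(0,T;L^2(\Omega))$ is dense. Its norm is a multiple of the Gagliardo seminorm of order $\alpha/2$ on $\mathbb R$. Since $\alpha<1$, it contains $C^1([0,T];L^2(\Omega))$. It is stable under composition with Lipschitz maps and under multiplication by Lipschitz functions of $t$. The space $X$ is reflexive.

The form $\mathfrak a$ is bounded on $\mathcal H$, and $\mathfrak a(v,v)=\cos(\pi\alpha/2)\|v\|_{\mathcal H}^2$. For $v\in C^1([0,T];L^2(\Omega))$,
$$\mathfrak a(v-v(0),w)=\int_Q({}^{\mathcal C}\mathcal D_t^\alpha v)\,w. \tag{2.1}$$

Let $e_\gamma(t)=e^{-2\gamma t}$. For every $L>0$ there are $\gamma,c>0$ such that
$$\mathfrak a(v,e_\gamma v)\ge c\|v\|_{\mathcal H}^2+L\int_Qe_\gamma|v|^2\qquad(v\in\mathcal H). \tag{2.2}$$
Indeed, Parseval's formula for the Laplace transform and density give
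$$\mathfrak a(v,e_\gamma v)=\int_{\mathbb R}\operatorname{Re}(\gamma+i\tau)^\alpha\,\big\|\widehat{e^{-\gamma t}v}\big\|_2^2\,d\tau,$$
and $\operatorname{Re}(\gamma+i\tau)^\alpha\ge\frac12\cos(\pi\alpha/2)(\gamma^\alpha+|\tau|^\alpha)$.

The next lemma is a weak form of the known convexity inequality for fractional derivatives; compare [16, 18].

**Lemma 2.4.** *Let $\mathcal K\subset\mathbb R^m$ be closed and convex. Let $H\in C^1(\mathbb R^m)$ be nonnegative and convex on $\mathcal K$, with $DH$ Lipschitz on $\mathcal K$. Let $y\in\mathcal H^m$ and $y^0\in L^2(\Omega)^m$ take values in $\mathcal K$. Suppose that $G\in L^1(0,T)$ and*
$$\mathfrak a(y-y^0,\chi DH(y))\le\int_0^T\chi G\,dt\qquad\text{for all nonnegative }\chi\in C^1[0,T].$$
*Then $\mathcal E(t)=\int_\Omega H(y(t))$ and $\mathcal E_0=\int_\Omega H(y^0)$ satisfy, almost everywhere,*
$$\mathcal E\le\mathcal E_0+g*G,\qquad \mathcal E\le\mathcal E_0+k*(G+\mathcal E). \tag{2.3}$$

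*Proof.* Let $c_\alpha=\alpha/\Gamma(1-\alpha)$ and
$$\mathfrak a_\varepsilon(v,w)=c_\alpha\int_0^T\!\!\int_\varepsilon^\infty\big(v(t)-v(t-s),w(t)\big)_{L^2(\Omega)}\,s^{-1-\alpha}\,ds\,dt .$$
This form has the Fourier multiplier $c_\alpha\int_\varepsilon^\infty(1-e^{-i\tau s})s^{-1-\alpha}ds$, which is bounded by $C|\tau|^\alpha$ and tends to $(i\tau)^\alpha$. Hence $\mathfrak a_\varepsilon(v,w)\to\mathfrak a(v,w)$ for $v,w\in\mathcal H$.

Set $y(t)=y^0$ and $\mathcal E(t)=\mathcal E_0$ for $t<0$. Convexity gives
$$(y(t)-y(t-s))\cdot DH(y(t))\ge H(y(t))-H(y(t-s)).$$
Let $\chi\ge0$ be smooth on $[0,\infty)$ and vanish on $[T,\infty)$. A change of variables yields
$$\mathfrak a_\varepsilon(y-y^0,\chi DH(y))\ge\int_0^T(\mathcal E-\mathcal E_0)(t)\;c_\alpha\!\int_\varepsilon^\infty\frac{\chi(t)-\chi(t+s)}{s^{1+\alpha}}\,ds\,dt .$$
The inner expression converges boundedly to the right-sided Marchaud derivative $D_-^\alpha\chi$. Therefore $\int_0^T(\mathcal E-\mathcal E_0)D^\alpha_-\chi\le\int_0^T\chi G$.

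Given $0\le\theta\in C_c^\infty(0,T)$, choose $\chi(t)=\int_0^\infty g(s)\theta(t+s)\,ds$. Then $D_-^\alpha\chi=\theta$ and $\int\chi G=\int\theta\,(g*G)$, which proves the first inequality. With $k$ in place of $g$ we have $D_-^\alpha\chi=\theta-\chi$. The second inequality follows because $\mathcal E_0\ge0$. ∎

The cost functional involves the state at the final time, so we need values at every $t$.

**Lemma 2.5.** *Let $v\in\mathcal H$, $v^0\in L^2(\Omega)$, $h\in L^1(Q)$ and $J\in L^1(Q)^d$ satisfy*
$$\mathfrak a(v-v^0,w)=\int_Q(hw-J\cdot\nabla w)\qquad\text{for all }w\in C^1(\overline Q).$$
*Suppose that $\|v\|_2+g*(\|h\|_1^{p'}+\|J\|_1^{p'})\le M$ a.e. Then $v$ has a weakly continuous representative $[0,T]\to L^2(\Omega)$ with $v(0)=v^0$. If functions $v_n$ satisfy these hypotheses with the same $M$ and $v_n\rightharpoonup v$ in $L^2(Q)$, then $v_n(t)\rightharpoonup v(t)$ for every $t\in[0,T]$.*

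*Proof.* Fix $\phi\in C^1(\overline\Omega)$ and put $G=\int_\Omega(h\phi-J\cdot\nabla\phi)$. For $w=\chi\phi$ the preceding computation is an identity, and it gives $(v(t)-v^0,\phi)=(g*G)(t)$ a.e. Moreover $g*|G|^{p'}\le C_\phi M$ on $[0,T]$.

Let $t<t'$. Both $\int_t^{t'}g(t'-s)\,ds$ and $\int_0^t(g(t-s)-g(t'-s))\,ds$ are at most $g_{1+\alpha}(t'-t)$. Also $0\le g(t-s)-g(t'-s)\le g(t-s)$ for $s<t$. Hölder's inequality gives
$$|(g*G)(t')-(g*G)(t)|\le2(C_\phi M)^{1/p'}g_{1+\alpha}(t'-t)^{1/p}.$$
Both assertions follow from this equicontinuity, the $L^2$ bound, and the density of $C^1(\overline\Omega)$ in $L^2(\Omega)$. ∎

## 3. Mathematical model

Let $y=(S,I,R)$ be the densities of susceptible, infected and removed individuals, and let $N=S+I+R$. The constants $\beta,\xi,\mu,\kappa>0$ are the birth, death, contact and removal rates. The vaccination rate $u$ belongs to
$$U_{ad}=\{u\in L^\infty(Q):0\le u\le1\}.$$
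The diffusion coefficients $\lambda_i(x,t)$ are measurable, with $0<\underline\lambda\le\lambda_i\le\overline\lambda$. The model of [19] is the case of constant $\lambda_i$ in
$$\begin{cases}
{}^{\mathcal C}\mathcal D_t^\alpha S-\operatorname{div}(\lambda_1\psi(\nabla S))=\beta N-\mu SI-(\xi+u)S,\\
{}^{\mathcal C}\mathcal D_t^\alpha I-\operatorname{div}(\lambda_2\psi(\nabla I))=\mu SI-(\xi+\kappa)I,\\
{}^{\mathcal C}\mathcal D_t^\alpha R-\operatorname{div}(\lambda_3\psi(\nabla R))=\kappa I-\xi R+uS,
\end{cases}\tag{3.1}$$
with zero flux on $\partial\Omega$ and $y(0)=y^0$. We denote the right-hand side by $\Psi(y,u)$. For a weight $\eta>0$, the control problem is to minimize
$$\mathcal J(u)=\|I(T)\|_2^2+\|I\|_{L^2(Q)}^2+\eta\|u\|_{L^2(Q)}^2\quad\text{over }U_{ad}. \tag{3.2}$$

We regard (3.1) as a case of the $m$-compartment system
$${}^{\mathcal C}\mathcal D_t^\alpha y_i-\operatorname{div}(\lambda_i\psi(\nabla y_i))=f_i(x,t,y),\qquad i=1,\dots,m, \tag{3.3}$$
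with the same boundary and initial conditions. Write $N=N(y)=y_1+\dots+y_m$. Following [6], we assume for all $y\in\mathbb R_+^m$ and almost all $(x,t)$:

- **(H1)** $f$ is measurable in $(x,t)$ and Lipschitz on bounded sets of $y$, uniformly in $(x,t)$. Moreover $|f|\le K(1+N^\nu)$ for some $K,\nu>0$, and $f_i\ge0$ whenever $y_i=0$.
- **(H2)** $\sum_ic_if_i\le K(1+N)$ for some constants $c_i>0$.
- **(H3)** $f_i+\sum_{j<i}a_{ij}f_j\le K(1+N^r)$ for each $i$, with constants $a_{ij}\ge0$ and $r\ge1$.

For (3.1) we have $\Psi_1\le\beta N$, $\Psi_1+\Psi_2\le\beta N$ and $\Psi_1+\Psi_2+\Psi_3=(\beta-\xi)N$. Thus (H1)–(H3) hold with $r=1$, uniformly in $u\in U_{ad}$.

**Definition 3.1.** A *weak solution* of (3.3) is a nonnegative $y\in X^m\cap L^\infty(0,T;L^2(\Omega)^m)$ such that $f(y)\in L^1(Q)^m$ and
$$\mathfrak a(y-y^0,w)+\sum_i\int_Q\lambda_i\psi(\nabla y_i)\cdot\nabla w_i=\int_Qf(y)\cdot w \tag{3.4}$$
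for all bounded $w\in X^m$.

If $f(y)\in L^2(Q)^m$, truncation extends (3.4) to all $w\in X^m$. By Poincaré's inequality, weak solutions lie in $L^p(0,T;W^{1,p}(\Omega)^m)$.

**Remark 3.2.** Requiring $y\in\mathcal H^m$ excludes no solution in the usual energy class. Suppose $y\in L^\infty(L^2)\cap L^p(W^{1,p})$ and $F=\partial_t\big(g_{1-\alpha}*(y-y^0)\big)\in L^{p'}((W^{1,p})')$. Let $y_\varepsilon=\varrho_\varepsilon*y$, with a mollifier supported in $(0,\varepsilon)$. Then ${}^{\mathcal C}\mathcal D^\alpha_ty_\varepsilon=\varrho_\varepsilon*(F+g_{1-\alpha}y^0)$. Testing with $y_\varepsilon$ and using (2.1) bounds $y_\varepsilon$ in $\mathcal H^m$.

## 4. Existence and uniqueness of solution

We first construct the energy. Mixed polynomials, and the way (H3) enters, are taken from [6, 13]. The choice of coefficients and property (ii) for $p\ne2$ are the new points.

**Lemma 4.1.** *Assume (H3). For every integer $q\ge2$ there is a homogeneous polynomial $H$ of degree $q$ such that, on $\mathbb R^m_+$:*

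*(i) $H$ is convex and $cN^q\le H\le CN^q$;*

*(ii) for all $v_1,\dots,v_m\in\mathbb R^d$ and $\lambda_1,\dots,\lambda_m\in[\underline\lambda,\overline\lambda]$,*
$$\sum_{i,j}\partial_i\partial_jH\;\lambda_i\psi(v_i)\cdot v_j\ge cN^{q-2}\sum_i|v_i|^p;$$

*(iii) $\partial_jH-\partial_{j+1}H\ge cN^{q-1}$ for $j<m$;*

*(iv) $DH\cdot f\le CN^{q-1}(1+N^r)$.*

*Proof.* Let $\bar p=\max\{p,p'\}\ge2$. Choose $L$ with $L\underline\lambda\ge2m\overline\lambda+1$ and $L\ge m\,a_{ij}$ for all $j<i$. In particular $L\ge2m$. Define the numbers
$$s_{m,0},\dots,s_{m,q-1},\ s_{m-1,0},\dots,s_{m-1,q-1},\ \dots,\ s_{1,0},\dots,s_{1,q-1}$$
in this order: the first is $1$, and each later one is $L$ times the $\bar p$-th power of its predecessor. For multi-indices $b$ with $|b|\le q$, put
$$\theta_b=\prod_{i=1}^m\prod_{l=0}^{b_i-1}s_{i,l}\ge1,\qquad H(y)=\sum_{|b|=q}\frac{\theta_b}{b!}\,y^b .$$
The multinomial formula gives the bounds in (i). Differentiation gives
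$$\partial_iH=\sum_{|b|=q-1}\frac{\theta_b}{b!}\,s_{i,b_i}\,y^b,\qquad \partial_i\partial_jH=\sum_{|b|=q-2}\frac{\theta_b}{b!}\,M^b_{ij}\,y^b. \tag{4.1}$$
Here, with $s_i=s_{i,b_i}\ge1$,
$$M^b_{ij}=s_is_j\quad(i\ne j),\qquad M^b_{ii}=s_{i,b_i}s_{i,b_i+1}\ge Ls_i^{\bar p}.$$
Since $M_{ii}^b\ge s_i^2$, the matrix $M^b$ is the sum of $(s_is_j)_{i,j}$ and a nonnegative diagonal matrix. Hence $H$ is convex on $\mathbb R_+^m$.

By Young's inequality,
$$s_is_j|v_i|^{p-1}|v_j|\le s_i^{p'}|v_i|^p+s_j^p|v_j|^p\le s_i^{\bar p}|v_i|^p+s_j^{\bar p}|v_j|^p .$$
Consequently
$$\sum_{i,j}M^b_{ij}\lambda_i\psi(v_i)\cdot v_j\ge(L\underline\lambda-2m\overline\lambda)\sum_is_i^{\bar p}|v_i|^p\ge\sum_i|v_i|^p .$$
Summing over $b$ in (4.1) proves (ii).

The ordering gives $s_{j,l}\ge Ls_{j+1,l'}$ for all $l,l'$. Thus $\partial_jH\ge L\,\partial_{j+1}H$, while $\partial_{j+1}H\ge N^{q-1}/(q-1)!$. This proves (iii).

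Finally, define $\pi_m=\partial_mH$ and $\pi_j=\partial_jH-\sum_{i>j}a_{ij}\pi_i$. Downward induction gives $0\le\pi_j\le\partial_jH$, because $\sum_{i>j}a_{ij}\pi_i\le L\,\partial_{j+1}H\le\partial_jH$. Now (iv) follows from (H3) and
$$DH\cdot f=\sum_i\pi_i\Big(f_i+\sum_{j<i}a_{ij}f_j\Big).\qquad∎$$

We can now prove the general well-posedness theorem.

**Theorem 4.2.** *Assume (H1)–(H3) with*
$$r=1\qquad\text{or}\qquad1\le r<r_*:=p-1+\frac pd .$$
*For every nonnegative $y^0\in L^\infty(\Omega)^m$ and every $T>0$, system (3.3) has exactly one bounded weak solution. Its bound depends on $f$ only through the constants $K,\nu,r,c_i,a_{ij}$. If $1\le r<r_*$ and $\sum_ic_if_i\le0$, the bound is independent of $T$.*

*Proof.* **Step 1: a truncated problem.** For $n\ge1+\|y^0\|_\infty$, let
$$f^n(y)=\min\{1,(2-N(y^+)/n)^+\}\,f(y^+).$$
This function is bounded and globally Lipschitz in $y$. On $\mathbb R_+^m$ it satisfies the inequalities in (H1)–(H3) with the same constants.

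Take $\gamma$ from (2.2), with $L$ at least the Lipschitz constant of $f^n$. Define $\mathcal A:X^m\to(X^m)'$ by
$$\langle\mathcal Ay,w\rangle=\mathfrak a(y-y^0,e_\gamma w)+\int_Qe_\gamma\Big(\sum_i\lambda_i\psi(\nabla y_i)\cdot\nabla w_i-f^n(y)\cdot w\Big).$$
This operator is continuous and, by (2.2), monotone. It is coercive because
$$\langle\mathcal Ay,y\rangle\ge c\|y\|_{\mathcal H}^2+c\|\nabla y\|_{L^p(Q)}^p-C\|y\|_{\mathcal H}.$$
By the Browder–Minty theorem, $\mathcal Ay=0$ for some $y\in X^m$. Multiplication by $e_\gamma$ is an isomorphism of $X^m$, so $y$ satisfies (3.4) with $f^n$ for every $w\in X^m$.

Testing with $\chi DH(y)$, we may apply Lemma 2.4 to each function $H$ used below, with
$$G=\int_\Omega DH(y)\cdot f^n(y)-\int_\Omega\sum_{i,j}\partial_i\partial_jH(y)\,\lambda_i\psi(\nabla y_i)\cdot\nabla y_j .$$
For $H=\frac12(y_i^-)^2$, (H1) gives $G\le0$. For $H=\frac12((y_i-2n)^+)^2$ we also have $G\le0$, since $f^n=0$ where $y_i\ge2n$. Hence $0\le y_i\le2n$, and the polynomials of Lemma 4.1 are admissible with $\mathcal K=[0,2n]^m$. In the next two steps all constants are independent of $n$.

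**Step 2: bounds in every $L^q$.** Take $H=\sum_ic_iy_i$. Then (H2), (2.3) and Lemma 2.2 give $\|N(t)\|_1\le C$. If $\sum_ic_if_i\le0$, this bound is independent of $T$.

Now take $H$ from Lemma 4.1. If $r=1$, then $G\le C(1+\mathcal E)$, and Lemma 2.2 bounds $\mathcal E$.

If $1\le r<r_*$, put $s=q-1+r$, $\varkappa=q+p-2$ and $w=N^{\varkappa/p}$. Then $s<\varkappa+p/d$, and Lemma 4.1 gives
$$G+\mathcal E\le C+C\int_\Omega N^s-c\|\nabla w\|_p^p .$$
We use the Gagliardo–Nirenberg inequality
$$\|w\|_b\le C\|\nabla w\|_p^\vartheta\|w\|_a^{1-\vartheta}+C\|w\|_a,\qquad \frac1b=\vartheta\Big(\frac1p-\frac1d\Big)+\frac{1-\vartheta}a,$$
with $a=p/\varkappa\le1$ and $b=sp/\varkappa>1$. (The case $a<1$ follows from the case $a=1$ by the Hölder and Young inequalities.) Here
$$\vartheta=\frac{\varkappa(s-1)}{s(\varkappa-1+p/d)}\in(0,1),\qquad \vartheta b=\frac{p(s-1)}{\varkappa-1+p/d}<p .$$
Since $\int_\Omega N^s=\|w\|_b^b$ and $\|w\|_a^a=\|N\|_1\le C$, Young's inequality gives $G+\mathcal E\le C$. The second inequality in (2.3) yields $\mathcal E\le\mathcal E_0+C$. In both cases,
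$$\operatorname*{ess\,sup}_{0<t<T}\|N(t)\|_q\le C_q\qquad\text{for every }q<\infty. \tag{4.2}$$

**Step 3: the $L^\infty$ bound.** We use a De Giorgi argument, in the spirit of [16]. Fix $i$ and let
$$\varphi(h)=\operatorname*{ess\,sup}_{0<t<T}\,|\{x:y_i(x,t)>h\}|.$$
By the mass bound there is $h_0\ge\|y^0\|_\infty$ with $\varphi(h_0)\le|\Omega|/2$. Choose a finite $s>p$ with $W^{1,p}(\Omega)\subset L^s(\Omega)$, and then $q$ with $1/q+1/s<1/p$.

For $h\ge h_0$, the function $w=(y_i-h)^+$ vanishes on at least half of $\Omega$. Hence $\|w\|_s\le C\|\nabla w\|_p$. Take $H=\frac12w^2$ and put $F=K(1+N^\nu)+N$. By (4.2),
$$G+\mathcal E\le-\underline\lambda\|\nabla w\|_p^p+C\|F\|_q\,\varphi(h)^{1-\frac1q-\frac1s}\|\nabla w\|_p\le C\varphi(h)^{1+\delta},$$
where $1+\delta=p'(1-1/q-1/s)>1$. Since $\mathcal E_0=0$, the second inequality in (2.3) gives
$$(h'-h)^2\varphi(h')\le C\varphi(h)^{1+\delta}\qquad(h'>h\ge h_0).$$
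By Stampacchia's iteration lemma, $\varphi(h_0+C')=0$ for some $C'$ depending only on $C$, $\delta$ and $|\Omega|$.

Thus $y$ is bounded independently of $n$. For large $n$ we have $f^n(y)=f(y)$, so $y$ solves (3.3). If $1\le r<r_*$, the constants in Steps 2 and 3 depend on $T$ only through the mass bound. This proves the last assertion of the theorem.

**Step 4: uniqueness.** Let $z$ be the difference of two bounded weak solutions. Monotonicity of $\psi$, (H1) and Lemma 2.4 with $H=\frac12|z|^2$ give $\|z\|_2^2\le C\,g*\|z\|_2^2$. Hence $z=0$ by Lemma 2.2. ∎

The case $r=1$ includes SEIR and SIQR models and incidences $\mu S^aI^b$ with $a,b\ge1$. If $p>3d/(d+1)$, then $r_*>2$, so every system of quadratic growth satisfying (H1) and (H2) is covered.

We return to (3.1) and set
$$[y]=\|y\|_{\mathcal H}^2+\operatorname*{ess\,sup}_{0<t<T}\Big(\|y(t)\|_2^2+\big(g*(\|\nabla y\|_p^p+\|NSI\|_1)\big)(t)\Big).$$
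We have $\|\Psi(y,u)\|_1\le C(1+\|y\|_2^2)$ and $\|\psi(\nabla y_i)\|_1^{p'}\le C\|\nabla y\|_p^p$. Lemma 2.5 therefore applies to every weak solution with $[y]<\infty$, and we always use its weakly continuous representative.

**Lemma 4.3.** *Let $y^n$ be weak solutions of (3.1) with data $y^{0,n}\to y^0$ in $L^2(\Omega)^3$ and controls $u^n\in U_{ad}$ converging weakly-star to $u$. Suppose $\sup_n[y^n]<\infty$. Then a subsequence converges a.e. and weakly in $X^3$ to a weak solution $y$ for $(y^0,u)$. Along it, $[y]\le\liminf[y^n]$ and $y^n(T)\rightharpoonup y(T)$ in $L^2(\Omega)^3$.*

*Proof.* The sequence is bounded in $X^3$. The $\mathcal H$ bound controls translations in time, and the gradient bound controls interior translations in space. By the Kolmogorov–Riesz theorem, a subsequence converges a.e. and weakly in $X^3$ to some $y\ge0$. By Vitali's theorem it converges in $L^{3/2}(Q)^3$.

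Since $(SI)^{3/2}\le NSI$, the reactions $\Psi(y^n,u^n)$ are bounded in $L^{3/2}(Q)^3$. They therefore converge weakly in that space to $\Psi(y,u)$.

To identify the fluxes we follow the idea of [2]. Let $z=y^n-y^l$ and $H(z)=\sum_i(\sqrt{1+z_i^2}-1)$. Apply Lemma 2.4 to the difference of the equations, and integrate the first inequality in (2.3) over $(0,T)$. This gives
$$\sum_i\int_Qg_{1+\alpha}(T-t)\,\frac{(\psi(\nabla y_i^n)-\psi(\nabla y_i^l))\cdot\nabla z_i}{(1+z_i^2)^{3/2}}\le C\|y^{0,n}-y^{0,l}\|_1+C\|DH(z)\|_{L^3(Q)} .$$
The right side tends to zero as $n,l\to\infty$. Hence the nonnegative numerators tend to zero in measure. As $\psi$ is continuous and strictly monotone and the gradients are bounded in $L^p(Q)$, the sequence $\nabla y^n$ is Cauchy in measure.

Along a further subsequence, $\nabla y^n\to\nabla y$ a.e. and $\psi(\nabla y^n_i)\rightharpoonup\psi(\nabla y_i)$ in $L^{p'}(Q)^d$. We can now pass to the limit in (3.4). Weak lower semicontinuity and Fatou's lemma bound $[y]$, and Lemma 2.5 gives the convergence at $T$. ∎

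Our main result for the SIR model is the following.

**Theorem 4.4.** *Let $d\ge1$, $1<p<\infty$, $0<\alpha<1$ and $u\in U_{ad}$, and let $y^0\in L^2(\Omega)^3$ be nonnegative.*

*(a) System (3.1) has a weak solution with $[y]\le C\|y^0\|_2^2$, where $C$ is independent of $u$ and $y^0$.*

*(b) If $y^0$ is bounded, this solution is bounded on $Q$, uniformly in $u$. If in addition $\beta\le\xi$ and $p>2d/(d+1)$, the bound is independent of $T$.*

*(c) There is no other weak solution, provided that*
$$y^0\in L^\infty(\Omega)^3,\qquad\text{or}\qquad p>d,\qquad\text{or}\qquad p=2\text{ and }d\le3. \tag{U}$$

*Proof.* For bounded data, Theorem 4.2 gives a solution satisfying (b), since $r_*>1$ exactly when $p>2d/(d+1)$.

For this solution, take $H$ from Lemma 4.1 with $q=2$. By (iii), $DH\cdot\Psi\le CN^2-cNSI$. Together with (ii) and (2.3), this gives
$$\mathcal E+c\,g*(\|\nabla y\|_p^p+\|NSI\|_1)\le\mathcal E_0+C\,g*\mathcal E .$$
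Lemma 2.2 bounds the left side by $C\|y^0\|_2^2$. Testing (3.4) with $y$ gives
$$c\|y\|_{\mathcal H}^2\le C\|y^0\|_2\|y\|_{\mathcal H}+C\int_Q(N^2+NSI).$$
This proves (a) for bounded data. For general data, apply Lemma 4.3 with $y_i^{0,n}=\min\{y_i^0,n\}$.

To prove (c), let $y$ be the solution just constructed, let $\bar y$ be any weak solution, and put $z=y-\bar y$. Then $SI-\bar S\bar I=Sz_2+\bar Iz_1$.

In the first two cases of (U), $g*\|S\|_\infty^p$ is bounded. This follows from (b) in the first case, and from (a) and Morrey's embedding in the second. Since $\bar I\ge0$,
$$(\operatorname{sgn}z_2-\operatorname{sgn}z_1)(Sz_2+\bar Iz_1)\le2S|z_2| .$$
Apply Lemma 2.4 with $H=\sum_i(z_i^2+\varepsilon^2)^{1/2}$, drop the nonnegative diffusion term, and let $\varepsilon\to0$. The function $\phi=\sum_i\|z_i\|_1$ satisfies
$$\phi\le C\,g*\big((1+\|S\|_\infty)\phi\big)\le C\,(g*\phi^{p'})^{1/p'} .$$
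Lemma 2.2, applied to $\phi^{p'}$, gives $z=0$.

If $p=2$ and $d\le3$, the embedding $H^1(\Omega)\subset L^4(\Omega)$ is compact. Both reactions lie in $L^2(0,T;L^{4/3}(\Omega)^3)$, so truncation extends (3.4) to all $w\in X^3$. Lemma 2.4 applies with $H=\frac12|z|^2$, and Ehrling's inequality gives
$$G\le-\underline\lambda\|\nabla z\|_2^2+C\|z\|_2^2+C(\|S\|_2+\|\bar I\|_2)\|z\|_4^2\le C\|z\|_2^2 .$$
Again $z=0$ by Lemma 2.2. ∎

## 5. Existence of an optimal solution

Under (U), each control has a unique state $y(u)$, so (3.2) is well defined.

**Theorem 5.1.** *Let $y^0\in L^2(\Omega)^3$ be nonnegative and assume (U). Then $\mathcal J$ attains its minimum on $U_{ad}$. If $y^0$ is bounded, so is the optimal state.*

*Proof.* Let $(u^n)$ be a minimizing sequence. We may assume that it converges weakly-star to some $u^*\in U_{ad}$. By Theorem 4.4 and Lemma 4.3, along a subsequence, $y(u^n)\rightharpoonup y(u^*)$ in $L^2(Q)^3$ and $y(u^n)(T)\rightharpoonup y(u^*)(T)$ in $L^2(\Omega)^3$. Each term of $\mathcal J$ is weakly lower semicontinuous, so $u^*$ is a minimizer. The last assertion is Theorem 4.4(b). ∎

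**Remark 5.2.** The admissible set in [19] is defined by strict inequalities, and $U_{ad}$ is its closure. Taking the closure is necessary. For bounded data with $I(0)=0$ we have $I\equiv0$, and $\mathcal J(u)=\eta\|u\|^2_{L^2(Q)}$ has no minimizer among positive controls.

## 6. Necessary optimality conditions

In this section $p\ge2$ and $y^0$ is nonnegative and bounded. Fix $u\in U_{ad}$, let $y=y(u)=(S,I,R)$, and put
$$\mathcal N=\begin{pmatrix}\beta-\mu I-\xi-u&\beta-\mu S&\beta\\ \mu I&\mu S-\xi-\kappa&0\\ u&\kappa&-\xi\end{pmatrix},\qquad \mathcal F=\begin{pmatrix}-S\\0\\S\end{pmatrix}.$$
The matrix $\psi'(a)$ is symmetric and continuous in $a$, and
$$|a|^{p-2}\,\mathrm{Id}\le\psi'(a)\le(p-1)|a|^{p-2}\,\mathrm{Id}. \tag{6.1}$$
Let $B_i=(\lambda_i\psi'(\nabla y_i))^{1/2}$, and write $B\omega=(B_i\omega_i)_{i=1}^3$ for $\omega\in(\mathbb R^d)^3$. Hölder's inequality gives $B\nabla w\in L^2(Q)^{3d}$ for $w\in X^3$. Young's inequality gives
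$$|B\omega|^{p'}\le C(|\nabla y|^p+|\omega|^2). \tag{6.2}$$

As in [3], we linearize in a space weighted by the state. Because the weight may vanish, we work with pairs. Let $\mathcal Y$ be the closure of
$$\mathcal Y_0=\{(w,B\nabla w):w\in X^3\}$$
in $\mathcal H^3\times L^2(Q)^{3d}$. For $Z=(z,\zeta)$ and $W=(w,\omega)$ in this product, define
$$\mathfrak b(Z,W)=\mathfrak a(z,w)+\int_Q(\zeta\cdot\omega-\mathcal Nz\cdot w).$$
Since $\mathcal N$ is bounded, (2.2) lets us fix $\gamma$ so that $\mathcal Q(W)=\mathfrak b(W,e_\gamma W)$ is the square of an equivalent Hilbert norm on the product.

**Lemma 6.1.** *The form $\mathfrak b$ induces an isomorphism $\mathcal Y\to\mathcal Y'$. For $(h,j)\in L^2(Q)^{3}\times L^2(Q)^{3d}$, the solution $Z=(z,\zeta)\in\mathcal Y$ of*
$$\mathfrak b(Z,W)=\int_Q(h\cdot w+j\cdot\omega)\qquad\text{for all }W\in\mathcal Y \tag{6.3}$$
*satisfies*
$$\|z\|_2^2+g*\|\zeta\|_2^2\le C\,g*(\|h\|_2^2+\|j\|_2^2)\quad\text{a.e. in }(0,T). \tag{6.4}$$
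*If $h,j\in L^\infty(0,T;L^2)$, then $z$ is weakly continuous on $[0,T]$.*

*Proof.* Multiplication by a function in $C^1[0,T]$ is bounded on $\mathcal Y$, and multiplication by $e_\gamma$ is an isomorphism. The first assertion is thus the Lax–Milgram theorem for $\mathfrak b(Z,e_\gamma W)$. To get (6.4), test with $\chi Z$, apply Lemma 2.4 with $H=\frac12|z|^2$, and use Young's inequality and Lemma 2.2. The last assertion follows from Lemma 2.5 with flux $B(\zeta-j)$. Its hypothesis holds by (6.2), (6.4) and Theorem 4.4(a). ∎

**Theorem 6.2.** *Let $p\ge2$, let $y^0$ be nonnegative and bounded, and let $u,v\in U_{ad}$. Let $(z,\zeta)$ solve (6.3) with $h=\mathcal F(v-u)$ and $j=0$. As $\varepsilon\downarrow0$,*
$$z^\varepsilon:=\frac{y(u+\varepsilon(v-u))-y(u)}\varepsilon\longrightarrow z\quad\text{strongly in }\mathcal H^3,$$
*and $z^\varepsilon(t)\rightharpoonup z(t)$ in $L^2(\Omega)^3$ for every $t\in[0,T]$.*

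*Proof.* **Step 1: estimates.** Let $y^\varepsilon=y+\varepsilon z^\varepsilon$ and
$$B_i^\varepsilon=\Big(\lambda_i\int_0^1\psi'(\nabla y_i+s\varepsilon\nabla z_i^\varepsilon)\,ds\Big)^{1/2}.$$
Subtracting the state equations gives, for all $w\in X^3$,
$$\mathfrak a(z^\varepsilon,w)+\int_QB^\varepsilon\nabla z^\varepsilon\cdot B^\varepsilon\nabla w=\int_Q(\mathcal N^\varepsilon z^\varepsilon+h)\cdot w. \tag{6.5}$$
Here $\mathcal N^\varepsilon=\int_0^1D_y\Psi(y+s\varepsilon z^\varepsilon,u+\varepsilon(v-u))\,ds$. These matrices are uniformly bounded by Theorem 4.4(b), and $|\mathcal N^\varepsilon-\mathcal N|\le C\varepsilon(1+|z^\varepsilon|)$.

For fixed $\varepsilon$ the function $z^\varepsilon$ is bounded. We may therefore use Lemma 2.4 with $H(z)=\frac12|z|^2$ and with $H(z)=\sum_iz_i^4$. Applying Lemma 2.2, and then testing (6.5) with $z^\varepsilon$, we obtain
$$\|z^\varepsilon\|_{\mathcal H}+\operatorname*{ess\,sup}_{0<t<T}\big(\|z^\varepsilon\|_4+g*\|B^\varepsilon\nabla z^\varepsilon\|_2^2\big)\le C. \tag{6.6}$$
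Hence $(\mathcal N^\varepsilon-\mathcal N)z^\varepsilon\to0$ in $L^2(Q)^3$. The inequality $(\psi(a)-\psi(b))\cdot(a-b)\ge c|a-b|^p$ also gives $\|\nabla y^\varepsilon-\nabla y\|_{L^p(Q)}^p\le C\varepsilon^2$.

For $a,b\in\mathbb R^d$ we have $|a+sb|\ge|a|/2$ on $0\le s\le\frac14$ if $|b|\le2|a|$, and on $\frac34\le s\le1$ otherwise. Together with (6.1), this gives
$$|B_i\omega|\le C|B_i^\varepsilon\omega|\qquad(\omega\in\mathbb R^d). \tag{6.7}$$
Thus $(z^\varepsilon,B\nabla z^\varepsilon)$ is bounded in the fixed space $\mathcal Y$.

**Step 2: the limit.** From any sequence $\varepsilon\to0$, extract a subsequence along which $\nabla y^\varepsilon\to\nabla y$ a.e. with an $L^p$ majorant, and
$$z^\varepsilon\rightharpoonup\bar z\ \text{in }\mathcal H^3,\qquad B\nabla z^\varepsilon\rightharpoonup\bar\zeta,\quad B^\varepsilon\nabla z^\varepsilon\rightharpoonup\tilde\zeta\ \text{in }L^2(Q)^{3d}.$$
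Then $(\bar z,\bar\zeta)\in\mathcal Y$, because $\mathcal Y$ is weakly closed.

On $Q_i=\{B_i\ne0\}$ both $B_i$ and $B_i^\varepsilon$ are invertible. The matrices $B_i(B_i^\varepsilon)^{-1}$ are uniformly bounded there by (6.7), and they converge a.e. to the identity. Hence $\bar\zeta_i=\tilde\zeta_i$ on $Q_i$. Outside $Q_i$ we have $\bar\zeta_i=0$.

For $w\in X^3$, dominated convergence gives $B^\varepsilon\nabla w\to B\nabla w$ in $L^2(Q)^{3d}$. The diffusion term in (6.5) therefore tends to
$$\int_Q\tilde\zeta\cdot B\nabla w=\int_Q\bar\zeta\cdot B\nabla w.$$
So $(\bar z,\bar\zeta)$ satisfies (6.3) on $\mathcal Y_0$, and by density on $\mathcal Y$. By Lemma 6.1 it equals $(z,\zeta)$.

**Step 3: strong and pointwise convergence.** Testing (6.5) with $e_\gamma z^\varepsilon$ gives
$$\mathcal Q(z^\varepsilon,B^\varepsilon\nabla z^\varepsilon)\longrightarrow\int_Qe_\gamma h\cdot z=\mathcal Q(z,\zeta)\le\mathcal Q(z,\tilde\zeta).$$
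The weak convergence of $(z^\varepsilon,B^\varepsilon\nabla z^\varepsilon)$ to $(z,\tilde\zeta)$ is therefore strong. Since $z$ does not depend on the subsequence, the whole family $z^\varepsilon$ converges.

As in (6.2), the flux $J^\varepsilon=(B^\varepsilon)^2\nabla z^\varepsilon$ satisfies
$$|J^\varepsilon|^{p'}\le C\big(|\nabla y|^p+|\nabla y^\varepsilon|^p+|B^\varepsilon\nabla z^\varepsilon|^2\big).$$
By (6.6) and Theorem 4.4(a), Lemma 2.5 applies with a constant independent of $\varepsilon$. This proves the last assertion. ∎

We now introduce the adjoint state. For weakly continuous $z$, put
$$\ell(z)=\int_QIz_2+\int_\Omega I(T)z_2(T).$$
Let $\mathcal W=L^2(Q;(T-t)^{1-\alpha}dx\,dt)^{3+3d}$. Under the unweighted pairing its dual is $\mathcal W'=L^2(Q;(T-t)^{\alpha-1}dx\,dt)^{3+3d}$. The space $\mathcal W'$ embeds in $L^2(Q)^{3+3d}$ and contains $L^\infty(0,T;L^2(\Omega)^{3+3d})$ densely.

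**Lemma 6.3.** *There is exactly one $(\rho,\sigma)\in\mathcal W$ such that*
$$\ell(z)=\int_Q(h\cdot\rho+j\cdot\sigma) \tag{6.8}$$
*whenever $h,j\in L^\infty(0,T;L^2)$ and $z$ is given by (6.3). This pair lies in the closure of $\mathcal Y_0$ in $\mathcal W$. For all $\phi\in C^1(\overline Q)^3$ with $\phi(\cdot,0)=0$, it satisfies*
$$\int_Q\Big(\rho\cdot({}^{\mathcal C}\mathcal D_t^\alpha\phi-\mathcal N\phi)+\sigma\cdot B\nabla\phi\Big)=\ell(\phi). \tag{6.9}$$

*Proof.* For $0<\delta<T$, define $\ell_\delta$ by replacing $z_2(T)$ in $\ell$ with $\delta^{-1}\int_{T-\delta}^Tz_2\,dt$. The transpose of the isomorphism in Lemma 6.1 gives $P^\delta=(\rho^\delta,\sigma^\delta)\in\mathcal Y$ with $\mathfrak b(Z,P^\delta)=\ell_\delta(z)$ for all $Z\in\mathcal Y$. For the solution of (6.3), this reads
$$\int_Q(h\cdot\rho^\delta+j\cdot\sigma^\delta)=\ell_\delta(z). \tag{6.10}$$

Since $g$ is decreasing,
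$$\frac1\delta\int_{\max\{s,T-\delta\}}^Tg(t-s)\,dt\le\frac1{T-s}\int_0^{T-s}g\,dt=\frac{g(T-s)}\alpha .$$
With (6.4) and Fubini's theorem, this gives $|\ell_\delta(z)|\le C\|(h,j)\|_{\mathcal W'}$ uniformly in $\delta$. Hence $P^\delta$ is bounded in $\mathcal W$.

For $h,j\in L^\infty(0,T;L^2)$, weak continuity gives $\ell_\delta(z)\to\ell(z)$. By density, $P^\delta$ converges weakly in $\mathcal W$ to the unique pair satisfying (6.8). The closure of $\mathcal Y_0$ in $\mathcal W$ contains each $P^\delta$ and is weakly closed, so it contains the limit.

Finally, by (2.1) the pair $(\phi,B\nabla\phi)$ solves (6.3) with $h={}^{\mathcal C}\mathcal D_t^\alpha\phi-\mathcal N\phi$ and $j=B\nabla\phi$. These data belong to $\mathcal W'$, because $(g*\|\nabla y\|_p^p)(T)<\infty$. Letting $\delta\to0$ in (6.10) proves (6.9). ∎

**Theorem 6.4.** *Let $p\ge2$ and let $y^0$ be nonnegative and bounded. For $u,v\in U_{ad}$, with $\rho$ the adjoint state of Lemma 6.3 at $u$,*
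$$\lim_{\varepsilon\downarrow0}\frac{\mathcal J(u+\varepsilon(v-u))-\mathcal J(u)}\varepsilon=2\int_Q\big(\eta u-S(\rho_1-\rho_3)\big)(v-u). \tag{6.11}$$
*Every optimal control $u^*$, with state $(S^*,I^*,R^*)$ and adjoint state $\rho^*$, satisfies*
$$u^*=\min\Big\{1,\max\Big\{0,\frac{S^*(\rho^*_1-\rho^*_3)}\eta\Big\}\Big\}\quad\text{a.e. in }Q. \tag{6.12}$$

*Proof.* By (6.6), the difference quotient equals $2\ell(z^\varepsilon)+2\eta\int_Qu(v-u)+O(\varepsilon)$. Theorem 6.2 gives $\ell(z^\varepsilon)\to\ell(z)$, and (6.8) gives $\ell(z)=\int_QS(\rho_3-\rho_1)(v-u)$. This proves (6.11).

At a minimizer, (6.11) is nonnegative for every $v\in U_{ad}$. The integrable function $\eta u^*-S^*(\rho_1^*-\rho_3^*)$ is then nonnegative a.e. on $\{u^*<1\}$ and nonpositive a.e. on $\{u^*>0\}$. This is (6.12). ∎

**Remark 6.5.** Write $\mathcal I\rho(t)=\int_t^Tg_{1-\alpha}(s-t)\rho(s)\,ds$. Then (6.9) is the weak form of
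$$-\partial_t\mathcal I\rho-\big(\operatorname{div}(\lambda_i\psi'(\nabla y_i)\nabla\rho_i)\big)_{i=1}^3-\mathcal N^{\top}\rho=(0,I,0),\qquad \mathcal I\rho(T)=(0,I(T),0),$$
with zero flux on $\partial\Omega$. It differs from the adjoint system of [19] in the transposed matrix and in the terminal condition, which there is $\rho(T)=(0,I(T),0)$.

In fact $\rho\notin L^\infty(0,T;L^2)$ unless $I(T)=0$. To see this, take $\phi=(0,\theta_\delta(t)\phi_0(x),0)$ in (6.9), where $\phi_0\in C^1(\overline\Omega)$ and $\theta_\delta$ vanishes before $T-\delta$ and increases smoothly to $\theta_\delta(T)=1$. Then $\|{}^{\mathcal C}\mathcal D_t^\alpha\theta_\delta\|_{L^1(0,T)}\le C\delta^{1-\alpha}$. If $\rho$ belonged to $L^\infty(0,T;L^2)$, letting $\delta\to0$ would give $\int_\Omega I(T)\phi_0=0$ for every $\phi_0$.

## 7. Conclusion

For nonnegative bounded data, the Caputo-fractional SIR model with $p$-Laplacian diffusion has a unique nonnegative weak solution in every dimension and for every $p>1$. This solution is bounded on finite time intervals, and an optimal vaccination exists. Existence and uniqueness of bounded solutions extend to compartmental systems satisfying (H1)–(H3) with $r=1$ or $1\le r<p-1+p/d$. For $p\ge2$, optimal controls of the SIR model satisfy (6.12) with no condition on the set where the diffusion degenerates.

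We have not treated different exponents or fractional orders in different compartments, uniqueness for $L^2$ data outside (U), or optimality conditions for $p<2$. The question of sufficient optimality conditions raised in [19] is also not settled here.

## References

1. H. Antil, C. G. Gal and M. Warma, A unified framework for optimal control of fractional in time subdiffusive semilinear PDEs, arXiv:2110.03065.
2. L. Boccardo and F. Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, *Nonlinear Anal.* 19 (1992).
3. E. Casas and L. A. Fernández, Distributed control of systems governed by a general class of quasilinear elliptic equations, *J. Differential Equations* 104 (1993).
4. E. Casas, L. A. Fernández and J. Yong, Optimal control of quasilinear parabolic equations, *Proc. Roy. Soc. Edinburgh Sect. A* 125 (1995).
5. R. Douaifia, S. Abdelmalek and M. Kirane, Global solutions of coupled nonlocal parabolic systems arising from reversible chemical reactions, arXiv:2603.02677.
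6. W. E. Fitzgibbon, J. Morgan, B. Q. Tang and H.-M. Yin, Reaction-diffusion-advection systems with discontinuous diffusion and mass control, *SIAM J. Math. Anal.* 53 (2021).
7. C. G. Gal and M. Warma, *Fractional-in-Time Semilinear Parabolic Equations and Applications*, Springer, 2020.
8. D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Springer, 1981.
9. S. Kouachi, Existence of global solutions to reaction-diffusion systems via a Lyapunov functional, *Electron. J. Differential Equations* (2001).
10. X. Li and C. Xu, A space-time spectral method for the time fractional diffusion equation, *SIAM J. Numer. Anal.* 47 (2009).
11. W. Liu, M. Röckner and J. L. da Silva, Quasi-linear (stochastic) partial differential equations with time-fractional derivatives, *SIAM J. Math. Anal.* 50 (2018).
12. S. Malham and J. X. Xin, Global solutions to a reactive Boussinesq system with front data on an infinite domain, *Comm. Math. Phys.* 193 (1998).
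13. J. Morgan and B. Q. Tang, Global well-posedness for volume-surface reaction-diffusion systems, arXiv:2101.07982.
14. M. Pierre and D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, *SIAM Rev.* 42 (2000).
15. S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.
16. V. Vergara and R. Zacher, A priori bounds for degenerate and singular evolutionary partial integro-differential equations, *Nonlinear Anal.* 73 (2010).
17. J. Yang, J. Morgan and B. Q. Tang, On quasi-linear reaction diffusion systems arising from compartmental SEIR models, arXiv:2403.15863.
18. R. Zacher, Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients, *J. Math. Anal. Appl.* 348 (2008).
19. A. Zinihi, M. R. Sidi Ammi and D. F. M. Torres, Fractional differential equations of a reaction-diffusion SIR model involving the Caputo-fractional time-derivative and a nonlinear diffusion operator, *Evol. Equ. Control Theory* (2025), doi:10.3934/eect.2025018.
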